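# A Sharp Computational Threshold for Maximum *a Posteriori* Restoration of Contaminated Multicolour Images

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study exact maximum *a posteriori* (MAP) restoration under the Potts prior on the square lattice with three or more colours. Each pixel is contaminated independently with probability $\epsilon$, and then reports arbitrary data costs within the range of those of a clean pixel. The coding algorithm of Ferrari, Frigessi and Gonzaga de Sá restores part of the image exactly and leaves question-marks elsewhere. For every value of the smoothing parameter we prove that, under the worst contamination, the question-marks have a sharp percolation transition at a level $\epsilon_c\ge 1/2$. Below $\epsilon_c$, if the true image consists of sufficiently large regular regions, the sizes of their clusters have exponential tails and an exact MAP estimate is found in linear expected time. Above $\epsilon_c$, unless NP = RP, no polynomial time algorithm finds an MAP estimate for all contaminations, even if the true image is constant and the observations are independent. The first result covers Bernoulli colour errors at every rate below $1/2$. The second uses pixels that report graded costs rather than a single colour.

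*Keywords*: BAYESIAN IMAGE RESTORATION; COMPUTATIONAL THRESHOLD; PARTIAL OPTIMALITY; PERCOLATION; POTTS MODEL; RANDOM FIELD ISING MODEL

## 1. INTRODUCTION

The MAP restoration of a two-colour image under an Ising prior is a minimum cut problem (Greig *et al.*, 1989). With three or more colours, minimizing a Potts energy is NP hard in general (Boykov *et al.*, 2001). Ferrari *et al.* (1995) showed that minimum cuts still give part of the exact answer. Each colour is played against all the others merged. A pixel won by the lone colour keeps it in an MAP estimate, and a pixel won by no colour is marked with a question-mark (?).

In their experiments the ?s often formed small clusters, which could be resolved separately. With more noise the method collapsed: in one series the proportion of ?s rose from 7.6% at error rate 0.4 to 100% at error rate 0.5. Their probabilistic analysis bounded the number of ?s, but the cost of exact restoration depends on the sizes of the clusters. Two questions remained. Up to what noise level do the clusters stay small? When they do not, is the algorithm at fault, or has the problem itself become hard?

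The one-against-all method was later formulated for general data costs by Kovtun (2003). Gridchyn and Kolmogorov (2013) accelerated it and found that it labels 50–93% of the pixels in stereo problems. Stronger certificates come from linear programming (Shekhovtsov *et al.*, 2018), and exact solvers confine their search to the unresolved part (Savchynskyy *et al.*, 2013). The closest theoretical explanations that we know rest on stability under perturbations. They give exact recovery on stable instances or blocks, and approximate recovery on noisy versions of stable instances (Lang *et al.*, 2018, 2019, 2021). They do not locate a noise level at which exact restoration changes complexity.

We answer both questions for a contamination model on the square lattice with at least three colours. Each pixel is dirty with probability $\epsilon$, and a dirty pixel may report any costs in the range $[0,\lambda]$ used by clean pixels. Here $\lambda>0$ is the weight of the data relative to the prior. Let $\epsilon_c(\lambda)$ be the level at which the ?s percolate under the worst contamination. We prove the following.

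(a) The transition is sharp, $\epsilon_c(\lambda)\ge 1/2$, and $\epsilon_c(\lambda)\to 1/2$ as $\lambda\to0$ (theorem 1).

(b) If $\epsilon<\epsilon_c(\lambda)$ and the true image is regular at a sufficiently large fixed scale, coding followed by dynamic programming gives an exact MAP estimate in linear expected time (theorem 2). Any image magnified by a large enough constant factor qualifies.

(c) If $\epsilon>\epsilon_c(\lambda)$, exact restoration is NP hard under randomized reductions, even for a constant true image and dirty costs fixed in advance (theorem 3).

Thus in this model, unless NP = RP, no polynomial time method has a higher noise threshold than the original coding. No assumption of weak noise or strong smoothing is needed.

The statement resembles the threshold of Weitz (2006) and Sly (2010) for counting independent sets. Browne *et al.* (2008) found a computational transition at the threshold of independent site percolation, in quantum computation, and Reichman and Shinkar (2015) studied hardness under random deletions. The set that percolates here is dependent. It is a ground state of the random field Ising model, whose percolation was studied numerically by Seppälä and Alava (2001).

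Section 2 gives the model and the algorithm. Sections 3, 4 and 5 prove the three theorems, and Section 6 records their limits.

## 2. EXACT RESTORATION OF CONTAMINATED POTTS IMAGES

### 2.1. Model

Let $\Lambda\subset\mathbb Z^2$ be a square of $N$ pixels. Fix $c\ge3$ and a real $\lambda>0$. An MAP estimate is a minimizer over $x\in\{0,\dots,c-1\}^\Lambda$ of

$$E(x)=\sum_{\langle ij\rangle}\mathbf 1\{x_i\ne x_j\}+\sum_{i\in\Lambda}\theta_i(x_i),\qquad 0\le\theta_i(\alpha)\le\lambda, \tag{2.1}$$

where the first sum runs over nearest neighbour pairs in $\Lambda$.

Let $X$ be the true image. Let $\xi_i$, $i\in\mathbb Z^2$, be independent, with $\xi_i=+1$ (*dirty*) with probability $\epsilon$ and $\xi_i=-1$ (*clean*) otherwise. A clean pixel has $\theta_i(\alpha)=\lambda\mathbf 1\{\alpha\ne X_i\}$. The costs of a dirty pixel are arbitrary in $[0,\lambda]$, and may depend on all of $\xi$ and $X$. The contamination is *oblivious* if dirty pixels take their costs from an array $\theta^*$ fixed before $\xi$ is drawn. The observations are then independent.

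The posterior energy of Ferrari *et al.* (1995) is the case $\theta_i(\alpha)=\lambda\mathbf 1\{\alpha\neq Y_i\}$, in which a dirty pixel shows a random wrong colour $Y_i$. There $\lambda=\beta^{-1}\log\{(c-1)(1-\epsilon)/\epsilon\}$, with $\beta$ the inverse temperature of the prior.

Paths and clusters use nearest neighbour steps, and distances use the maximum norm. We write $B_r(i)$ for the square of radius $r$ about $i$, and $B_r=B_r(0)$. Arithmetic on costs takes unit time.

### 2.2. Coding

For a real field $f$ and a finite set $S\subset\mathbb Z^2$ put

$$H_f(S)=|\partial S|-f(S),$$

where $\partial S$ is the set of edges of $\mathbb Z^2$ leaving $S$ and $f(S)=\sum_{i\in S}f_i$. This function is submodular. Among the subsets of a finite set $V$ it therefore has a largest minimizer $A(V,f)$ and a smallest minimizer $M(V,f)$, both obtained from a minimum cut. We use three facts.

**(F1)** *$A(V,f)$ and $M(V,f)$ increase with $V$ and with $f$.* This follows from the inequality $H_f(S\cap S')+H_{f'}(S\cup S')\le H_f(S)+H_{f'}(S')$ for $f\le f'$.

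**(F2)** *$M=M(V,f)$ and $A=A(V',-f)$ are disjoint, for any $V$ and $V'$.* Indeed $H_f(M\setminus A)+H_{-f}(A\setminus M)\le H_f(M)+H_{-f}(A)$, so $M\setminus A$ is also a minimizer.

**(F3)** *If $V$ is a square of side $w>4/\lambda$ and $f\ge\lambda$ on $V$, then $M(V,f)=V$.* Each row or column meeting $S\subset V$ contributes at least 2 to $|\partial S|$, and at most $2|V\setminus S|/w$ of them miss $S$. Hence $H_f(S)-H_f(V)\ge(\lambda-4/w)|V\setminus S|$.

The coded data for colour $\alpha$ are $f^\alpha_i=\min_{\alpha'\ne\alpha}\theta_i(\alpha')-\theta_i(\alpha)$. The next lemma is due to Ferrari *et al.* (1995) and, for general costs, to Kovtun (2003).

**Lemma 1.** *Let $V\subset\Lambda$. Painting $A=A(V,f^\alpha)$ with colour $\alpha$ does not increase the energy of any image.*

*Proof.* Let $S$ be the set of pixels already coloured $\alpha$, and write $H=H_{f^\alpha}$. Painting creates no edge between two different colours other than $\alpha$. So the change in $E$ is at most $H(S\cup A)-H(S)\le H(A)-H(A\cap S)\le0$. □

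The *algorithm with radius $L$* has two steps.

1. For each $i\in\Lambda$ and each $\alpha$, paint $A(B_L(i)\cap\Lambda,f^\alpha)$ with $\alpha$, later coats covering earlier ones. Pixels that are never painted are the ?s.
2. Minimize $E$ on each ?-cluster, keeping the painted pixels fixed.

By lemma 1 some MAP estimate agrees with the outcome of step 1, so the output is always an exact MAP estimate. For fixed $L$, step 1 takes time $O(N)$. By (F1) the set of ?s shrinks as $L$ grows, and $L=\infty$ is the original coding, with ties resolved in favour of the lone colour. A cluster of $t$ pixels is solved in time $\exp\{O(\sqrt t)\}$ by dynamic programming on planar separators (Lipton and Tarjan, 1980).

### 2.3. Critical Noise Level

Define

$$Q_L=\{i: i\notin A(B_L(i),-\lambda\xi)\},\qquad M_L=\{i: i\in M(B_L(i),\lambda\xi)\},\qquad Q_\infty=\bigcap_L Q_L .$$

These sets increase with $\xi$. By (F2), $M(V,\lambda\xi)\subset Q_\infty$ for every $V$. In particular $M_L\subset Q_\infty\subset Q_L$.

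Every contamination satisfies $f_i^{X_i}\ge-\lambda\xi_i$. Hence a ? at $i$ belongs to $Q_L$ whenever $B_L(i)\subset\Lambda$ and $X$ is constant on $B_L(i)$. In the worst case the whole plane has colour 0, and dirty pixels charge $\lambda$ for colour 0 and nothing for the others. Then $Q_\infty$ is exactly the set of pixels that no window paints. We put

$$\epsilon_c(\lambda)=\inf\{\epsilon: Q_\infty\text{ has an infinite cluster with positive probability}\}.$$

## 3. PERCOLATION OF QUESTION-MARKS

Divide the plane into *blocks* of side $W=6L$. Let $b^+$ and $b^{++}$ be the squares of sides $3W$ and $5W$ concentric with the block $b$. Call $b$ *leaky* if a path in $Q_L$ joins $b$ to the outer layer of pixels of $b^+$. Call the bond between two adjacent blocks *good* if $M_L$ crosses their union lengthwise and crosses each of them in the transverse direction. The crossings belonging to a connected set of good bonds form a connected subset of $M_L$.

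**Theorem 1.** *Let $\lambda>0$.*

*(a) If $\epsilon<\epsilon_c(\lambda)$, the probability that a block is leaky tends to 0 along a sequence $L\to\infty$.*

*(b) If $\epsilon>\epsilon_c(\lambda)$, the probability that a bond is good tends to 1 along a sequence $L\to\infty$.*

*(c) $1/2\le\epsilon_c(\lambda)<1$, and $\epsilon_c(\lambda)\to1/2$ as $\lambda\to0$. For $\lambda>4$, $\epsilon_c(\lambda)$ equals the critical probability $p_c$ of site percolation on $\mathbb Z^2$.*

We use Harris's inequality and two other standard facts.

First, $p_c\ge0.556$ (van den Berg and Ermakov, 1996), and subcritical cluster sizes have exponential tails (Grimmett, 1999). So for $\epsilon\ge0.45$ there is an $a>0$ such that

$$P(\text{a clean path of }\ell\text{ pixels starts at }0)\le e^{-a\ell}. \tag{3.1}$$

Second, suppose that events are attached to the sites or bonds of a square lattice, and that events further apart than a fixed distance depend on disjoint parts of $\xi$. Given $\delta>0$, if each event is sufficiently improbable, then any $n$ of them occur together with probability at most $\delta^n$. We call this the *Peierls bound*. It is used with the fact that only exponentially many paths or connected sets of size $n$ contain a given point.

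### 3.1. A Little Extra Noise Overcomes the Boundary

The sets $Q_L$ and $M_L$ correspond to opposite boundary conditions on the window. We show that slightly more noise closes the gap between them. The comparison of a surface cost with a volume gain goes back to Aizenman and Wehr (1990). For Gaussian fields, boundary influence decays exponentially (Ding and Xia, 2021; Aizenman *et al.*, 2020). A two-valued field cannot be shifted slightly and produces near ties, so we need a different argument.

For $m\ge1$ let

$$\kappa(m)=\min\{|p+q\lambda| : p,q\in\mathbb Z,\ |q|\le m,\ p+q\lambda\ne0\}\le\min(1,\lambda).$$

Call $L=40m^2$ *admissible* if $\kappa(m)\ge1/(3m)$. There are infinitely many admissible $L$. For rational $\lambda$ this is clear. Otherwise $\kappa(m+1)<\kappa(m)$ infinitely often. The two minimizing pairs $(p,q)$ and $(p',q')$ are then not proportional, so

$$1\le|q'(p+q\lambda)-q(p'+q'\lambda)|\le(2m+1)\kappa(m).$$

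**Lemma 2.** *Let $0.45\le\epsilon'<\epsilon$, and let $\xi'\le\xi$ be the pixelwise monotone coupling of the two noise levels. Along admissible $L$,*

$$P\{0\in Q_L(\xi'),\ 0\notin M_L(\xi)\}=O(L^{-3}).$$

*Proof.* Interpolate $\xi=\xi^0\ge\xi^1\ge\dots\ge\xi^{20}=\xi'$ at equally spaced levels. In each round every dirty pixel is cleaned independently, with probability at least $\rho=(\epsilon-\epsilon')/20$. Put

$$M=M(B_L,\lambda\xi),\qquad A_j=A(B_L,-\lambda\xi^j),\qquad D_j=B_L\setminus(M\cup A_j).$$

The sets $D_j$ decrease, and we must bound $P(0\in D_{20})$.

For $U\subset D_j$ let $T(U)$ count the edges from $U$ to pixels outside $U\cup M\cup A_j$. Add $U$ to both $A_j$ and $M$. The two boundary terms together grow by at most $2T(U)$. The two field terms together change by $\lambda(\xi^j-\xi)(U)\le0$. Since $M$ is a minimizer,

$$H_{-\lambda\xi^j}(A_j\cup U)-H_{-\lambda\xi^j}(A_j)\le2T(U). \tag{3.2}$$

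The left-hand side is positive for non-empty $U$, because $A_j$ is the largest minimizer. Hence every cluster of $D_j$ reaches the outer layer of $B_L$.

Let $r_j=(40-2j)m^2$ and $u_j=\mathbf E|D_j\cap B_{r_j}|$. Fix $j<20$. Choose $r$ with $r_j-m^2\le r<r_j$ such that $t=|D_j\cap(B_{r+1}\setminus B_r)|$ has mean at most $u_j/m^2$. Take $U=D_j\cap B_r$, so that $T(U)\le t$.

Given $\xi^0,\dots,\xi^j$, examine the dirty pixels of $U$ one at a time, revealing whether each is cleaned in this round. Let $g$ be the current field. It starts at $-\lambda\xi^j$, and each cleaning raises it by $2\lambda$ at one pixel. Let $S$ be the largest minimizer of $H_g$ among the sets between $A_j$ and $A_j\cup U$, and put

$$\Phi=H_g(A_j\cup U)-H_g(S)\ge0 .$$

Initially $S=A_j$ and $\Phi\le2t$, by (3.2). By the inequality in (F1), $S$ only grows and stays inside $A_{j+1}$.

Cleaning a pixel of $S$ leaves $\Phi$ unchanged. Call the cleaning of a pixel $i\notin S$ a *hit*. Let $\Delta>0$ be the least excess of $H_g$ over $H_g(S)$, just before the hit, among permitted sets containing $i$. The hit lowers $\Phi$ by $\min(\Delta,2\lambda)$.

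If $\Delta<\kappa(m)$, the new minimizer $S'\supset S$ contains $i$ and has excess exactly $\Delta$ in the old field. Thus $\Delta=p+q\lambda$ with $|q|\le|S'\setminus S|$, which forces $|S'\setminus S|>m$. So each hit either lowers $\Phi$ by at least $\kappa(m)$ or adds more than $m$ pixels to $S$. The number of hits is at most $6mt+|U|/m$, and its mean is at most $7u_j/m$.

A pixel of $D_{j+1}\cap B_r$ that is dirty in $\xi^j$ was outside $S$ when it was examined. Any pixel examined while outside $S$ gives a hit with conditional probability at least $\rho$. Therefore the mean number of pixels of $D_{j+1}\cap B_r$ that are dirty in $\xi^j$ is at most $7u_j/(\rho m)$.

Let $\ell=\lceil m^{1/4}\rceil$. By (3.1), except with probability $O(m^{-10})$, $B_L$ contains no path of $\ell$ pixels clean in $\xi^j$. Every pixel of $D_{j+1}\cap B_{r_{j+1}}$ starts a path in $D_{j+1}$ to the outer layer of $B_L$. The first $\ell$ pixels of that path lie in $B_r$ and, outside the exceptional event, include a dirty one. Hence

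$$u_{j+1}\le(2\ell+1)^2\,\frac{7u_j}{\rho m}+O(m^{-6})=O(m^{-1/2}u_j+m^{-6}).$$

Since $u_0=O(m^4)$ and $r_{20}=0$, we obtain $P(0\in D_{20})=u_{20}=O(m^{-6})$. □

### 3.2. Proof of Theorem 1

We use two published theorems.

(i) Suppose that a bond percolation on $\mathbb Z^2$ is positively associated and invariant under the lattice symmetries, and that it crosses a square of side $2L$ with probability at least $1/4$. Then it crosses a $24L\times2L$ rectangle lengthwise with probability at least a universal positive constant (Köhler-Schindler and Tassion, 2023, theorem 1).

(ii) Suppose that a monotone event on $n$ independent Bernoulli variables is invariant under a transitive group. Then its probability passes from $\eta$ to $1-\eta$ within a parameter interval of length $O\{\log(1/\eta)/\log n\}$ (Friedgut and Kalai, 1996).

We apply (ii) on a torus, following Bollobás and Riordan (2006).

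*A candidate threshold.* For large admissible $L$, choose a noise level $\epsilon_L$ at which $Q_L$ crosses $B_L$ from left to right with probability $3/4$. This is possible because, by (F3), that probability goes from 0 to 1 as $\epsilon$ does. Pass to a subsequence on which $\epsilon_L\to\epsilon^*$.

At noise level $1/2$ the sets $M_L(\xi)$ and $M_L(-\xi)$ have the same law and, by (F2), are disjoint. A horizontal crossing of $B_L$ by one excludes a vertical crossing by the other, so each has probability at most $1/2$. By lemma 2 and a union bound, at any level in $[0.45,0.5)$ the set $Q_L$ crosses with probability at most $1/2+o(1)$. Thus $\epsilon^*\ge1/2$.

*Long crossings.* Declare an edge open if both its ends lie in $Q_L$. This process and its planar dual are symmetric, and they are positively associated by Harris's inequality. By (i), at level $\epsilon_L$ each crosses a $24L\times2L$ rectangle lengthwise with probability bounded away from 0.

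Define $Q_L$ by the same local rule on a torus of side $40L$. This does not alter the crossing probabilities of the rectangles considered here. Let $\epsilon>\epsilon^*$. By (ii), with probability tending to 1 some translate of the $24L\times2L$ rectangle has an open lengthwise crossing. Such a crossing traverses one of $40^2$ fixed translates of a $20L\times4L$ rectangle. If each of these fails to be crossed with probability $q$, Harris's inequality shows that all fail with probability at least $q^{1600}$. Hence $q\to0$. For $\epsilon<\epsilon^*$ the same argument applies to dual crossings.

Four dual crossings of $20L\times4L$ rectangles, laid along the four sides of $b^+\setminus b$, prevent $b$ from being leaky. This proves (a) with $\epsilon^*$ in place of $\epsilon_c$.

For $\epsilon>\epsilon^*$, take open crossings at a level $\epsilon'\in(\epsilon^*,\epsilon)$. By lemma 2 they lie in $M_L(\xi)$ with probability tending to 1. Three such crossings make a bond good, which proves (b) with $\epsilon^*$.

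By the Peierls bound, $Q_L$ has no infinite cluster when $\epsilon<\epsilon^*$, and $M_L$ has one with positive probability when $\epsilon>\epsilon^*$, for suitable $L$. Since $M_L\subset Q_\infty\subset Q_L$, we conclude that $\epsilon^*=\epsilon_c$.

*The rest of (c).* By (F3), wholly dirty squares of side greater than $4/\lambda$ lie in $Q_\infty$. They percolate when $\epsilon$ is near 1, so $\epsilon_c<1$. If $\lambda>4$, (F3) applied to single pixels shows that $Q_\infty$ is the set of dirty pixels.

Finally fix $\epsilon=1/2+\mu$ with $\mu>0$, let $\lambda\to0$ and put $n=\lceil\lambda^{-2}\rceil$. By Hoeffding's inequality a horizontal segment $I$ violates $\xi(I)\ge\mu|I|-1/\lambda$ with probability at most $e^{-2\mu/\lambda}$. With probability tending to 1, no segment in $B_{2n}$ violates it.

On this event put $M=M(B_{2n},\lambda\xi)$, $Z_r=B_r\setminus M$ and $z_r=|Z_r|-|Z_{r-1}|$, for $n<r\le2n$. Let $Z_r$ have $\nu$ maximal horizontal runs. Adding $Z_r$ to $M$ creates at most $2z_r$ boundary edges. It removes at least $\nu-z_r$, namely one at the left end of each run that does not start on the side of $B_r$. Also $\lambda\xi(Z_r)\ge\lambda\mu|Z_r|-\nu$. Minimality of $M$ gives $0\le3z_r-\lambda\mu|Z_r|$, and so

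$$|Z_n|\le(1-\lambda\mu/3)^n|B_{2n}|<1$$

for small $\lambda$. Thus $B_n\subset M(B_{2n},\lambda\xi)$ with probability tending to 1, and $Q_\infty$ percolates by the Peierls bound. □

## 4. LINEAR TIME BELOW THE CRITICAL LEVEL

Some condition on the true image is needed, since an arbitrary $X$ reported without error is an arbitrary data image. Let $s=\lfloor4/\lambda\rfloor+1$. Call a pixel *thin* if it lies in no $s\times s$ square of $\Lambda$ on which $X$ is constant. Call $X$ *$(K,R)$-regular* if every $R\times R$ square contains at most $KR$ pixels with a neighbour of another colour, and at most $\sqrt R$ thin pixels.

For example, replacing each pixel of any image by an $R\times R$ square, with $R\ge s$, gives a $(4,R)$-regular image. The number of regions may therefore be proportional to $N$, and their boundaries may form a connected network.

**Theorem 2.** *Let $\lambda>0$, $\epsilon<\epsilon_c(\lambda)$ and $K>0$. There are $L$ and $R_0$ with the following property. For each $R\ge R_0$ there are constants $C,a>0$ such that, for every square $\Lambda$, every $(K,R)$-regular $X$ and every contamination:*

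*(a) with any radius from $L$ to $\infty$, the ?-cluster of a given pixel has at least $t$ pixels with probability at most $Ce^{-at}$;*

*(b) the algorithm with radius $L$ returns an exact MAP estimate in expected time at most $CN$.*

*Proof.* Part (b) follows from (a), because $\sum_t e^{-at+O(\sqrt t)}<\infty$. It suffices to prove (a) for radius $L$.

Call a block $b$ *plain* if $b^{++}$ lies outside $\Lambda$, or lies inside $\Lambda$ with $X$ constant on it. Call it *mixed* otherwise. A plain block is *bad* if it is leaky. A mixed block is *bad* if it contains a thin pixel or if $b^+$ contains a dirty pixel. Badness is an increasing event determined by $\xi$ on $b^{++}$. By theorem 1(a), choose $L\ge s$ so that any $n$ plain blocks are all bad with probability at most $8^{-n}$.

By (F1) and (F3), a mixed block that is not bad contains no ?. For a plain block, the ?s in $b^+$ belong to $Q_L$. Hence a ?-cluster with more than $9W^2$ pixels meets only bad blocks.

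Mixed blocks are usually bad, so we pass to a second scale. Put $r=\lfloor R/(10W)\rfloor$, and consider the annulus of blocks at distances between $r$ and $2r$ from a given block, measured in blocks. We claim that the probability that a path of bad blocks crosses the annulus tends to 0 as $R\to\infty$, uniformly in $X$ and in the position.

The annulus, with a margin of two blocks, fits in an $R\times R$ square. It therefore contains at most $25(K+4)R\le K'r$ mixed blocks, where $K'$ does not depend on $R$. For each of its concentric rings $\mathcal C$ put

$$w(\mathcal C)=\sum_{b\text{ mixed}}2^{-d(b,\mathcal C)},$$

the sum being over the annulus. These weights total at most $3K'r$, so at most $r/4$ rings have weight above $12K'$. At most $\sqrt R$ rings contain a thin pixel. Let $\ell=\lceil\sqrt r\rceil$. For large $R$ we can select at least $\sqrt r/10$ of the remaining rings, more than $3\ell$ apart from each other and from the rims of the annulus.

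Fix a selected ring $\mathcal C$. For each mixed block $b$ at distance $d\le\ell$ from it, define a decreasing event $G_b$.

* If $d=0$, $G_b$ says that $b$ is not bad. Its probability is at least $\pi=(1-\epsilon)^{9W^2}$.
* If $d\ge1$, $G_b$ says that no path of bad plain blocks, staying within distance $\ell$ of $\mathcal C$, joins a neighbour of $b$ to $\mathcal C$. Its probability is at least $1-4^d8^{-d}\ge\exp(-2\cdot2^{-d})$.

By Harris's inequality all the $G_b$ hold with probability at least $\pi^{12K'}e^{-24K'}$, which does not depend on $R$. Different selected rings give independent events. So with probability tending to 1 all the $G_b$ hold for some selected ring.

A bad path crossing the annulus then meets that ring in a plain block. Its next $\ell$ blocks are plain too, since the first mixed one would violate its own $G_b$. But the annulus contains a path of $\ell$ bad plain blocks with probability $O(r^22^{-\ell})$. This proves the claim.

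Now group the blocks into $r\times r$ squares. Mark a group if the annulus about a central block of it is crossed by a bad path. A ?-cluster with more than $R^2$ pixels meets only marked groups. The marks have a bounded range of dependence, measured in groups, and their probability is as small as we wish. The Peierls bound for connected sets gives (a). The marks depend only on $\xi$ and $X$, so the bound holds for all contaminations simultaneously. □

By theorem 1(c), theorem 2 applies to regular images observed through the Bernoulli noise of Ferrari *et al.* (1995), for every $c\ge3$, every $\beta>0$ and every $0<\epsilon<1/2$.

## 5. HARDNESS ABOVE THE CRITICAL LEVEL

**Theorem 3.** *Let $c\ge3$, $\lambda>0$ and $\epsilon>\epsilon_c(\lambda)$, and let $X\equiv0$. Suppose that a randomized polynomial time algorithm returns an MAP estimate with probability at least $1/2$, for every square $\Lambda$ and every oblivious contamination whose costs are rational or equal to $\lambda$. Then* NP = RP.

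Here the probability is over the noise and the coins of the algorithm.

The idea is that a long cluster of $M_L$ rejects colour 0. If its data are indifferent between colours 1 and 2, it carries one bit with no random bias. We couple such bits by many weak links, whose random strengths average out.

We may assume that $\epsilon$ is dyadic, so that the noise can be sampled. Indeed, contamination at a smaller level is a mixture of oblivious contaminations at level $\epsilon$, in which random entries of $\theta^*$ are reset to their clean values. By theorem 1(b), fix $L$ so that $W>4/\lambda$ and the Peierls bound holds for bonds that are not good, with $\delta$ a sufficiently small absolute constant. Put $\gamma=\kappa(W^2)$.

### 5.1. Construction

Finding a maximum independent set in a planar cubic graph $G$ is NP hard (Garey and Johnson, 1979). We encode it as an antiferromagnet in a field, as Barahona (1982) did.

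Let $G$ have $k$ vertices, with $k$ large, and attach a pendant vertex to each of them. Give each vertex $v$ a colour $\sigma_v\in\{1,2\}$, with $\sigma_v=1$ at the pendant vertices. Let $I$ be the set of original vertices coloured 1, and let $e(I)$ count the edges inside $I$. The number of monochrome edges is

$$3k/2-2\{|I|-e(I)\}. \tag{5.1}$$

From a minimizer of (5.1) we obtain a maximum independent set by deleting one end of each edge inside $I$.

A planar graph has a visibility representation, computable in polynomial time, with integer coordinates $O(k)$ (Tamassia and Tollis, 1986). Its vertices are disjoint vertical segments. Its edges are non-overlapping horizontal segments, each meeting only the segments of its two ends. Take such a representation of the enlarged graph and magnify it by a polynomial factor.

Replace each vertex by a vertical *bar*, $k$ blocks wide. Replace each edge by $2n$ separate horizontal bands, where $n=k^3$, each $k$ blocks high and running across the bars of both ends. Cut a gap two blocks wide from the middle of each band, leaving two *arms*. Across each gap, at mid-height, place a *link* of two blocks. The $W$ pixels adjacent to a link on either side are its left and right *contacts*.

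Let $\Lambda_v$ be the union of the bar of $v$ and its arms. The last $k\times k$ blocks of an arm form its *tip*. We choose the magnification so that the sets $\Lambda_v$ are at least two blocks from each other and from the frame of $\Lambda$, and so that each tip adjoins the rest of $\Lambda_v$ along one side only and avoids the bar.

Put $\eta=k^{-5}$ and $\tau=(3W+\eta)/(2W^2)<\lambda$. In $\theta^*$ every colour above 2 costs $\lambda$. The costs of colours 0, 1 and 2 are as follows.

| Location | Costs |
|---|---|
| Bar of a pendant vertex | $(\lambda,0,\lambda)$ |
| Elsewhere in the sets $\Lambda_v$ | $(\lambda,0,0)$ |
| Left block of a standard link | $(\tau,0,\lambda)$ |
| Right block of a standard link | $(\tau,\lambda,0)$ |
| All other blocks (background) | $(0,\lambda,\lambda)$ |

For each edge, $n$ links are standard. In the other $n$, colours 1 and 2 are exchanged.

Given an MAP estimate, replace all colours above 2 by 0, which does not increase the energy. Then paint the background with 0, which is allowed by lemma 1 and (F3). For images of this form,

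$$E=\text{constant}+\sum_vE_v+\sum_{\text{links }g}E_g . \tag{5.2}$$

Here $E_v$ is $H_{\lambda\xi}(\{i\in\Lambda_v:x_i\ne0\})$ plus the number of edges in $\Lambda_v$ joining colours 1 and 2. For pendant $v$ it also includes $\lambda$ for each dirty pixel of the bar coloured 2. Thus $\min E_v$ is the minimum of $H_{\lambda\xi}$ over subsets of $\Lambda_v$.

The term $E_g$ is the data cost of the link relative to colour 0, plus the number of disagreeing edges with an end in the link, minus the number of non-zero contacts.

### 5.2. Links

**Lemma 3.** *Let $\eta<2/W$, and fix the colours of the contacts of a standard link. If the link is wholly dirty, all its left contacts are 1 and all its right contacts are 2, then $\min E_g=-\eta$. Otherwise $\min E_g=0$.*

*Proof.* Colouring the link 0 gives $E_g=0$. In the special case, colouring its blocks 1 and 2 gives $4W+W-2W-2W^2\tau=-\eta$.

For the lower bound, suppose that $p$ columns of the link contain a non-zero pixel. The vertical edges then cost at least $2p$. From this amount we can give $2y/W$ to each of the $W$ rows, where $y\le p$ is the number of non-zero pixels in that row.

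A non-zero pixel has relative data cost $-\tau$ if it is dirty and has the colour favoured by its block. Otherwise it costs at least $\lambda-\tau$. Let a row have $q$ non-zero pixels of the second kind. Let $d$ be the number of colour changes along the row, contacts included, minus the number of its non-zero contacts. The row contributes at least

$$d+(2/W-\tau)y+\lambda q .$$

If the row contains a 0 within the link, then $d\ge0$ and this is non-negative. Otherwise it equals $d+1-\eta/W+\lambda q$, with $d\ge-2$. The value $d=-2$ forces a monochrome row, so $q\ge W$ and $\lambda q>4$. Hence a row without a 0 contributes at least $\min(1,\lambda)-\eta/W$, unless $d=-1$ and $q=0$.

Call a row of this last type *perfect*. It is wholly dirty, has contacts 1 and 2, and contributes $-\eta/W$. If no row is perfect, $E_g\ge0$. If all rows are perfect, we are in the special case and $E_g\ge-\eta$.

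If only some rows are perfect, then $p=2W$. An imperfect row either contributes at least $\min(1,\lambda)-\eta/W$, or contains a 0 and leaves at least $2/W$ of the vertical cost unused. Since $\eta<2/W<\min(1,\lambda)$, either amount outweighs the perfect rows. □

### 5.3. Rigid Clusters

Call a pixel *firm* in a set if it belongs to $M=M(V,\lambda\xi)$ for some square $V$ of side at most $W$ inside that set. If $S$ omits such a pixel, then

$$H_{\lambda\xi}(S)-H_{\lambda\xi}(S\cup M)\ge H_{\lambda\xi}(S\cap M)-H_{\lambda\xi}(M)\ge\gamma .$$

Since $\gamma\le1$, it follows for every connected set $F$ of pixels firm in $\Lambda_v$ that

$$E_v(x)\ge\min E_v+\gamma\quad\text{unless }x\equiv1\text{ or }x\equiv2\text{ on }F. \tag{5.3}$$

The *core* of a bar, arm or tip is what remains after removing its outer layer of blocks. Pixels of $M_L$ in the core are firm in that rectangle. By (F3), so are the pixels of its wholly dirty blocks.

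By the Peierls bound, with probability tending to 1 as $k\to\infty$, no dual path in $\Lambda$ crosses $k/2$ bonds none of which is good. Then the core of every bar and arm has a lengthwise crossing by good bonds. For each $v$ these crossings meet, and they carry a connected firm set $F_v$. By (3.1), with probability tending to 1 each $F_v$ contains a dirty pixel in the bar.

We also need a local estimate. In a rectangle of blocks with sides between $\sqrt k$ and $k$, two given blocks are joined by good bonds within the rectangle with probability at least $1/2$. Otherwise they are separated by a dual path or circuit that crosses no good bond. If its length $j$ is less than $\sqrt k/2$, it passes within distance $j$ of one of the two blocks. So the failure probability is at most

$$\sum_{j\ge1}O(j^2)(3\delta)^j+O(k^2)(3\delta)^{\sqrt k/2}\le1/2 .$$

A *screen* of a tip is a path of pixels firm in the tip that joins its top row to its bottom row and avoids its first and last columns of blocks. Every screen meets the crossing of the arm, and hence meets $F_v$.

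To find a screen, take of the order of $\sqrt k$ vertical strips in the core of the tip, each $\lceil\sqrt k\rceil$ blocks wide, separated by two columns. In each strip, require that a given top block and a given bottom block be joined by good bonds. Require also that these blocks and their neighbours above and below the core be wholly dirty. By Harris's inequality each strip succeeds with probability at least $\epsilon^{4W^2}/2$, and the strips are independent. Thus with probability tending to 1 every tip has a screen. Select one by a fixed rule that looks only at $\xi$ in the tip, and add it to $F_v$.

Call a tip *attached* if it has a screen and its contacts are connected to that screen by pixels firm in the tip, the contacts themselves being firm. Suppose that the block containing the contacts and its neighbour in the core are wholly dirty, and that good bonds in the core join this neighbour to the opposite side of the core. The resulting firm set meets every screen. So a tip is attached with probability at least $\epsilon^{2W^2}/2-o(1)$.

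### 5.4. Proof of Theorem 3

Assume the events above whose probability tends to 1. There are $5k^4$ links, so by lemma 3 they can lower the energy by at most $5/k<\gamma$ in total. In an MAP estimate each $E_v$ is therefore less than $\min E_v+\gamma$. By (5.3) the estimate takes a constant value $\sigma_v\in\{1,2\}$ on $F_v$. At a pendant vertex $\sigma_v=1$, since colour 2 would cost at least $\lambda\ge\gamma$ in the bar.

Consider a standard link. For $\alpha\in\{1,2\}$, give the screen of its left tip colour $\alpha$. Let $l(\alpha)\ge0$ be the increase in the minimum energy of the tip caused by requiring all its contacts to be 1. The energy of the tip is defined like $E_v$, with colour 0 outside it. Define $l'(\alpha')$ in the same way for the right tip, with contacts 2. Put

$$\phi_g(\alpha,\alpha')=-\mathbf 1\{g\text{ is wholly dirty}\}\,\{\eta-l(\alpha)-l'(\alpha')\}_+ ,$$

and let $\phi_g=0$ if a screen is missing. For the other links exchange colours 1 and 2.

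Prescribing $\sigma_v$ on the screens of $\Lambda_v$, with $\sigma_v=1$ at pendant vertices, does not change $\min E_v$. Indeed a minimizer of $H_{\lambda\xi}$ contains the screens and may be coloured $\sigma_v$ throughout. Once the screens are coloured, the part of each tip between its screen and its contacts is decoupled from the rest of $\Lambda_v$. By (5.2) and lemma 3, the minimum energy given $\sigma$ is

$$\text{constant}+\sum_g\phi_g(\sigma_{u(g)},\sigma_{v(g)}), \tag{5.4}$$

where $u(g)$ and $v(g)$ are the vertices to the left and right of $g$. The colours $\sigma$ read from an MAP estimate minimize (5.4).

We now compute the mean of (5.4), without conditioning on any event. Each $\phi_g$ depends only on $\xi$ in its own link and two tips. These functions are therefore independent, they take values in $[-\eta,0]$, and the standard ones are identically distributed. By the exchange of colours, the $2n$ links of an edge contribute a mean of the form

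$$n\big(J_0+J\,\mathbf 1\{\alpha=\alpha'\}\big),\qquad J=\mathbf E\{\phi(1,1)+\phi(2,2)-\phi(1,2)-\phi(2,1)\},$$

where $\phi$ belongs to a standard link. The numbers $J_0$ and $J$ are the same for all edges.

Replacing colour 2 by colour 1 throughout a tip does not increase its energy, so $l(1)\le l(2)$. Likewise $l'(2)\le l'(1)$. Since $y\mapsto(\eta-y)_+$ is convex, the variable whose mean defines $J$ is non-negative.

Suppose that the link is wholly dirty and both tips are attached. Then $l(1)=l'(2)=0$, whereas $l(2)$ and $l'(1)$ are at least $\gamma>\eta$, by (5.3) applied to the tips. The variable then equals $\eta$. This event has probability bounded away from 0, so $J\ge a\eta$ with $a>0$ independent of $k$.

By Hoeffding's inequality, with probability tending to 1 the contribution of every edge is within $\eta n^{0.6}$ of its mean, for all four pairs of colours. The total error in (5.4) is then $O(\eta k^{2.8})$, while each monochrome edge adds $nJ\ge a\eta k^3$ to the mean. For large $k$, every minimizer of (5.4) therefore minimizes (5.1).

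Given $G$, we construct $\theta^*$, sample $\xi$, run the supposed algorithm and read off $\sigma$. This takes polynomial time and yields a maximum independent set with probability at least $1/2-o(1)$. An independent set of a given size can be verified, so NP = RP. □

## 6. OTHER MODELS

Ferrari *et al.* (1995) proposed further codings, such as two colours against two, to remove more ?s. Such refinements and the later linear programming certificates may help on particular data. Theorem 3 shows that, unless NP = RP, no polynomial time refinement raises the threshold for the contamination model. Theorems 2 and 3 also show that the threshold is the same whether the dirty costs are chosen before or after the noise.

Theorem 3 uses dirty pixels that are undecided between colours or report intermediate costs. It makes no claim about the symmetric Bernoulli channel, which can remain easy above $\epsilon_c$. For instance, when $\lambda>4$ a data image with one colour per pixel is its own MAP estimate.

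Theorem 2 concerns regular true images rather than samples from the prior, and we have not estimated its constants. Neither theorem covers $\epsilon=\epsilon_c$. The crossing arguments are planar, so the corresponding question for three-dimensional images is not settled here.
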